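\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\pc}{\overline{p_j}}
\newcommand{\pg}{\underline{p_j}}
\newcommand{\opt}{C_{\max}^*}

\begin{document}

\title{A short analysis of ER-LS for on-line list scheduling on hybrid platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the on-line scheduling of a precedence task graph on $m$ CPUs and $k\leq m$ GPUs.
Amaris, Lucarelli, Mommessin and Trystram showed that their algorithm ER-LS is $4\sqrt{m/k}$-competitive.
We give a three-paragraph proof of the stronger bound $2\sqrt{m/k}+2$.
Each task receives one size, read from an optimal schedule, and we observe that, once the optimal makespan has elapsed, every busy processor of the algorithm works at least as fast as in the optimal schedule.
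Like the original proof, ours assumes that the output is a list schedule, that is, a ready task waits only if all processors of its type are busy.
This always holds when tasks arrive as they become ready, and we show that both bounds can fail without it.
Under the same assumption, a small refinement gives the exact competitive ratio of ER-LS, which is $2\sqrt{m/k}+2-\sqrt{k/m}-1/k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many computing nodes combine a large number of standard cores (CPUs) with a few accelerators (GPUs).
A run-time system for such a node must choose a type of processor for each task, often without knowing which tasks will follow.
The first guarantee for this problem with precedence constraints is the main on-line result of Amaris et al.~\cite[Theorem~3]{ALMT}: the algorithm ER-LS is $4\sqrt{m/k}$-competitive.
The purpose of this work is to give a simpler proof of that theorem.

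\medskip
\noindent\textbf{Underlying architecture.}\\
The platform has two \emph{sides}, made of $m$ identical CPUs and of $k$ identical GPUs, with $m\geq k\geq 1$.
Communications are free.
Throughout the paper we write
\[
\rho=\sqrt{m/k},\qquad\text{so that}\qquad \rho\geq 1\quad\text{and}\quad m=k\rho^2\geq k\rho .
\]

\noindent\textbf{Definitions and notations.}\\
The tasks form the vertex set $\mathcal{T}$ of a directed acyclic graph.
A task $T_j$ runs without interruption on one processor, for a time $\pc>0$ on a CPU or $\pg>0$ on a GPU.
In a given schedule, $C_j$ is its completion time, and its \emph{ready time} $r_j$ is the largest completion time of its predecessors, or $0$ if it has none.
The task cannot start before $r_j$, and it \emph{waits} from $r_j$ until it starts.
The makespan is $C_{\max}=\max_j C_j$, and $\opt$ is the optimal off-line makespan.
A schedule is a \emph{list schedule} if, whenever a task waits, all processors of its side are busy.

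An on-line algorithm receives the tasks one by one, each after its predecessors, and fixes the processor and the starting time of a task on arrival.
We say that tasks \emph{arrive when ready} if each $T_j$ arrives at time $r_j$, simultaneous arrivals being in any order.
This is the usual model for the problem~\cite{survey,CMSV}.

\medskip
\noindent\textbf{Contributions and outline.}\\
In Section~\ref{ssec:short} we prove that ER-LS satisfies
\[
C_{\max}\leq(2\rho+2)\,\opt\leq 4\rho\,\opt
\]
whenever its output is a list schedule.
The proof in~\cite{ALMT} starts from the inequality
\begin{equation}\label{eq:graham}
C_{\max}\leq \frac{W_{CPU}}{m}+\frac{W_{GPU}}{k}+CP
\end{equation}
for list schedules, where $W_{CPU}$ and $W_{GPU}$ are the loads of the two sides and $CP$ is the length of the critical path.
It splits the tasks into five classes, derives and recombines three load inequalities, and goes through the five classes again for the critical path.
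We replace this accounting by two observations.
\begin{itemize}
\item If CPUs are given speed $1$ and GPUs speed $\rho$, a single comparison per task with the optimal schedule controls both sides and the critical path together.
\item The first of the two rules of ER-LS needs no load analysis, since its disagreements with the optimal schedule are all over by time $\opt$.
\end{itemize}

The list schedule hypothesis is implicit in~\cite{ALMT}, where it is used to obtain~\eqref{eq:graham}.
In Section~\ref{sec:prelim} we check that it holds when tasks arrive when ready.
We also show that it cannot be dropped.
The model of~\cite{ALMT} is worded so as to allow every topological arrival order, and read in this way, with starting times fixed on arrival, the bound $4\rho$ is false when $mk>16$.

Section~\ref{ssec:exact} is not needed for the main proof.
It shows that, for every arrival order, any list schedule that uses the allocation of ER-LS has ratio at most $2\rho+2-1/\rho-1/k$.
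This bound is tight for all $m$ and $k$, even when tasks arrive when ready.

Earlier results are discussed next, in Section~\ref{sec:related}, and Section~\ref{sec:conclusions} contains closing remarks.

\section{Related work}\label{sec:related}

The analysis of list schedules along a path of last-finishing predecessors is due to Graham~\cite{Graham}, and Jaffe~\cite{Jaffe} extended it to tasks with prescribed processor types.
On uniformly related machines, it is classical to compare the total size of the tasks with the total speed, and the size of a path with the largest speed; see Liu and Liu~\cite{LiuLiu} and Chudak and Shmoys~\cite{CS}.
Our proof uses both ideas, and includes the few lines that they require.

For hybrid platforms in the off-line setting, Kedad-Sidhoum et al.~\cite{KMT} gave a $6$-approximation algorithm.
After several improvements, a recent preprint of C.-Y.~Chen~\cite{Chen26} reaches the ratio $4.147$.
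Its basic rounding rule is also analyzed task by task, with one inequality for the loads and another for the path.

In the on-line setting, L.~Chen et al.~\cite{CYZ} obtained constant ratios for independent tasks, and the rules of ER-LS are modeled on theirs.
The fact that a task misplaced by the first rule ends by time $\opt$ already underlies one of the load inequalities of~\cite{ALMT}.

The closest later work is by Canon et al.~\cite{CMSV}, for tasks that arrive when ready.
They proved a lower bound of $\rho$ for on-line algorithms, and the ratio $2\rho+1$ for the algorithm QA, which keeps only the second rule of ER-LS.
Their analysis also bounds the loads and the critical path separately, in an inequality of the form~\eqref{eq:graham}, and it does not cover the first rule.
Our argument gives the ratio $2\rho+1$ for QA as a by-product.
More references can be found in the survey of Beaumont et al.~\cite{survey}.

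\section{Preliminaries}\label{sec:prelim}

We first recall ER-LS~\cite{ALMT}.
When $T_j$ arrives, let $R_j$ be the earliest time at which it can start on a GPU, given its predecessors and the tasks already placed.
\begin{description}
\item[Step 1:] The task goes to the GPU side if $R_j+\pg\leq\pc$.
\item[Step 2:] Failing this, it goes to the CPU side if $\pc\leq\rho\,\pg$, and to the GPU side if $\pc>\rho\,\pg$.
\end{description}
The task is then given the earliest possible starting time on its side.
It makes no difference below whether tasks may be inserted in idle gaps or are only appended.
By construction,
\begin{equation}\label{eq:step1}
C_j\leq\pc\qquad\text{for every task $T_j$ allocated by Step 1.}
\end{equation}

The next two propositions only concern the model.
They explain when the output is a list schedule, and why this matters.

\begin{proposition}\label{prop:list}
If tasks arrive when ready, ER-LS produces a list schedule.
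\end{proposition}

\begin{proof}
Suppose that $T_j$ waits at time $t$ while a processor of its side is idle.
As $T_j$ was not started there at time $t$, some task that arrived before $T_j$ starts on this processor after $t$.
Let $T_i$ be the first such task to arrive.
On its arrival the processor was free from $t$ onwards, and $r_i\leq r_j\leq t$.
So $T_i$ would have started by time $t$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:order}
If every topological arrival order is allowed and starting times are fixed on arrival, the competitive ratio of ER-LS is at least $m$.
This exceeds $4\rho$ when $mk>16$.
\end{proposition}

\begin{proof}
Let $\epsilon>0$.
The tasks arrive in $m$ rounds, with no arc between rounds.
Round $i$ consists of a long task of CPU time $1+i\epsilon$, followed by its $m$ successors, each of CPU time $\epsilon$.
All tasks have $\pg=2\pc$, so they all go to the CPU side.

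By induction, the rounds are executed one after the other.
Indeed, the short tasks of each round occupy all CPUs simultaneously, and the gaps left by earlier rounds are too short for the next long task.
Hence $C_{\max}>m$.
Executing round $i$ on CPU $i$ shows that $\opt\leq 1+2m\epsilon$, and we let $\epsilon$ tend to $0$.
\end{proof}

\section{Analysis of the algorithm}\label{sec:analysis}

\subsection{The short proof}\label{ssec:short}

\begin{theorem}\label{thm:main}
Whenever ER-LS produces a list schedule, and in particular when tasks arrive when ready,
\[
C_{\max}\leq(2\rho+2)\,\opt\leq 4\sqrt{m/k}\;\opt .
\]
\end{theorem}

\begin{proof}
Fix an optimal schedule and scale time so that $\opt=1$.
Define the \emph{size} of $T_j$ as $w_j=\pc$ if the optimal schedule runs it on a CPU, and as $w_j=\rho\,\pg$ otherwise.
Write $w(\cdot)$ for the total size of a set of tasks.
The \emph{speed} of a task in a schedule is its size divided by its duration.
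The optimal schedule lasts one time unit, with speed $1$ on CPUs and speed $\rho\geq1$ on GPUs.
Hence
\begin{equation}\label{eq:opt}
w(\mathcal{T})\leq m+k\rho
\qquad\text{and}\qquad
w(\mathcal{P})\leq\rho\quad\text{for every path }\mathcal{P}.
\end{equation}

\noindent\textbf{Bounding the speeds.}
\emph{Under ER-LS, a task that completes after time $1$ has speed at least $1$ if it is on a CPU, and at least $\rho$ if it is on a GPU.}
For Step~2, this holds because the rule selects the smaller of $\pc$ and $\rho\,\pg$, while $w_j$ is one of these two numbers.
For Step~1, we have $\pc\geq C_j>1$ by~\eqref{eq:step1}, so the optimal schedule also uses a GPU and the speed is exactly $\rho$.

\medskip
\noindent\textbf{Bounding the makespan.}
Build a path $\mathcal{P}$ by starting from a task that completes last and moving to a last-finishing predecessor as long as there is one.
The intervals $[r_j,C_j)$ of its tasks partition $[0,C_{\max})$.
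So at each time in $[1,C_{\max})$, a task of $\mathcal{P}$ either runs or waits.
If it runs, its speed is at least $1$, so these times have total length at most $w(\mathcal{P})$.
If it waits, a whole side is busy, with total speed at least $\min\{m,k\rho\}=k\rho$, so these times have total length at most $w(\mathcal{T})/(k\rho)$.
By~\eqref{eq:opt},
\[
C_{\max}\leq 1+\rho+\frac{m+k\rho}{k\rho}=2\rho+2\leq4\rho. \qedhere
\]
\end{proof}

If Step~1 is removed, the speed bounds hold from time $0$ and the first term disappears.
This gives the ratio $2\rho+1$ of QA~\cite{CMSV}.

\subsection{The exact ratio}\label{ssec:exact}

The proof above discards the first time unit, and it counts the tasks of $\mathcal{P}$ twice.
Avoiding these two losses gives a tight bound.
It also shows that the allocation of ER-LS is good for every arrival order, so the failure in Proposition~\ref{prop:order} is due only to the starting times.

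\begin{theorem}\label{thm:exact}
Run ER-LS with any topological arrival order.
Every list schedule that puts each task on the side chosen by ER-LS satisfies
\[
C_{\max}\leq\Bigl(2\rho+2-\frac1\rho-\frac1k\Bigr)\opt .
\]
\end{theorem}

\begin{proof}
We start from the scaling and the sizes of the previous proof.
Consider the tasks allocated by Step~1 that the optimal schedule runs on a CPU.
They satisfy $\pg\leq\pc\leq1$.
By~\eqref{eq:step1}, ER-LS places them on the GPUs within $[0,1]$, so their GPU times sum to at most $k$.

Change the size of each of these tasks from $\pc$ to $\rho\,\pg$.
This adds at most $(\rho-1)\pg$ per task, so now $w(\mathcal{T})\leq m+2k\rho-k$.
Speeds in the optimal schedule are still at most $\rho$, so every path still has size at most $\rho$.
Every task allocated by Step~1 now has speed $\rho$ on a GPU.
Hence the speed bounds hold for all tasks of the given list schedule.

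Build the path $\mathcal{P}$ in this schedule as before.
While one of its tasks waits, only tasks outside $\mathcal{P}$ run.
Since $k\rho\geq1$, we obtain
\begin{align*}
C_{\max}&\leq w(\mathcal{P})+\frac{w(\mathcal{T})-w(\mathcal{P})}{k\rho}\\
&\leq\rho\Bigl(1-\frac{1}{k\rho}\Bigr)+\frac{m+2k\rho-k}{k\rho}
=2\rho+2-\frac1\rho-\frac1k. \qedhere
\end{align*}
\end{proof}

The matching instance follows a familiar pattern~\cite{CMSV,Graham,Jaffe}, in which many short tasks delay a long one.
We add a first group of tasks that misleads Step~1.

\begin{theorem}\label{thm:tight}
For all $m\geq k\geq1$, when tasks arrive when ready, the competitive ratio of ER-LS is exactly $2\rho+2-1/\rho-1/k$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:list} and Theorem~\ref{thm:exact}.
For the lower bound, take an integer $n>\rho$, set $\delta=1/n$, and consider the tasks of Table~\ref{tab:tight}.
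The sets $A$, $B$ and $D$ arrive at time $0$, in this order.
The only arc goes from the last task of $D$, denoted by $T_d$, to the task $T_f$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Set & Number of tasks & $\pc$ & $\pg$\\
\midrule
$A$ & $k$ & $1$ & $1$\\
$B$ & $(m-k)n$ & $\delta$ & $(1-\delta)\delta/\rho$\\
$D$ & $(k-1)n+1$ & $2\rho\delta$ & $\delta$\\
$\{T_f\}$ & $1$ & $\rho$ & $1$\\
\bottomrule
\end{tabular}
\caption{A worst-case family for ER-LS.}\label{tab:tight}
\end{table}

Step~1 puts one task of $A$ on each GPU.
The tasks of $B\cup D$ have $\pc>\rho\,\pg$, so either step sends them to the GPU side.
Each of them goes to a least loaded GPU and lasts at most $\delta$, so the loads of the GPUs stay within $\delta$ of each other.
As $T_d$ lasts $\delta$, its completion time is at least the average GPU load just before it is placed, which is
\[
t=1+(1-\delta)\Bigl(\rho-\frac1\rho\Bigr)+\frac{k-1}{k}.
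\]
We have $t\geq\rho-\delta\rho>\rho-1$, so Step~1 does not apply to $T_f$.
Step~2 puts it on a CPU, and $C_{\max}\geq t+\rho$.

An off-line schedule can run $A$ on $k$ CPUs, $B$ on the other $m-k$ CPUs, $T_d$ and then $T_f$ on one GPU, and the rest of $D$ on the other $k-1$ GPUs.
Thus $\opt\leq1+\delta$.
The ratio $(t+\rho)/(1+\delta)$ tends to the claimed value as $n$ grows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We measured the tasks by the work that an optimal schedule spends on them, with CPUs of speed $1$ and GPUs of speed $\sqrt{m/k}$.
For list schedules, the guarantee of ER-LS then reduces to one comparison per task and Graham's path argument, and the same reasoning gives its exact ratio.

The exact ratio shows that Step~1 has a real cost in the worst case: it exceeds the guarantee $2\rho+1$ of QA whenever $1/\rho+1/k<1$.
Our results concern these particular rules, and do not close the factor of about $2$ between them and the general lower bound of~\cite{CMSV}.

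\end{document}
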